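# A SHORT PROOF OF WRIGHT'S THEOREM ON LOWER LAYERS

Claude

*Autonomous unpublished manuscript*

Wright (1981) proved that the empirical measures of an i.i.d. sample from a distribution μ in β dimensions converge almost surely to μ, uniformly over lower layers, exactly when the continuous part of each marginal of μ, including μ itself, vanishes on strictly decreasing graphs. We give a short proof. Its main step is that, under this condition, every order-convex Borel set of positive measure meets one fixed countable set. The argument also yields Wright's exponential bound and, under his tail conditions, his strong law and rates for sums of independent centered variables over lower layers.

*Key words and phrases.* Glivenko–Cantelli theorem, lower layers, order-convex sets, bracketing.

## 1. Introduction

Give $R_\beta$, Euclidean space of dimension β, the coordinatewise order. A *lower layer* is a Borel set which contains every point lying below one of its points, and $\mathscr L$ is the class of lower layers. Throughout, $\{T_k\}$ is an i.i.d. sequence in $R_\beta$ with law μ, and $\{X_k\}$ is a sequence of independent real random variables, independent of $\{T_k\}$. With $\chi_A$ the indicator of $A$, put

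$$S_n(A)=\sum_{k=1}^n X_k\chi_A(T_k),\qquad M_n=\sup_{L\in\mathscr L}|S_n(L)|/n,\qquad F(y)=\sup_k P[|X_k|\ge y].$$

The theory of isotone regression leads one to ask for which μ the assumption

$$EX_k=0\ \text{ for all } k\qquad\text{and}\qquad \int_0^\infty F(y)\,dy<\infty \tag{1}$$

forces $M_n\to0$ a.s. (Integration by parts shows that this is condition (1) of Wright (1981).) A companion question is when the Glivenko–Cantelli theorem holds over $\mathscr L$.

Blum (1955) settled the second question for absolutely continuous μ. Steele (1978) needed only that the continuous part of μ vanish on boundaries of lower layers, and Smythe (1980) deduced $M_n\to0$ a.s. under that hypothesis. Wright (1981), correcting a theorem of DeHardt (1971) on monotone functions, found the exact condition on μ and obtained rates. His result has since been applied in statistical physics by Schumacher, Schwarzenberger and Veselić (2017).

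Wright's proof is the only one of the full theorem that we know. It uses six lemmas and two inductions on the dimension, splitting μ over coordinate flats and passing to conditioned subsamples. It also draws on three outside arguments: DeHardt's compactness theorem for monotone functions in the Lévy metric, the theorem of Brunk, Ewing and Utz (1956) on their discontinuities, and an adaptation of Smythe's proof.

The proof in this note uses none of those three arguments, and no splitting of μ or of the sample. It rests on two short lemmas. The first shows that an order-convex Borel set missing a certain countable grid is null. The second deduces that finitely many grid points determine every lower layer up to a set of small measure. One inequality then gives all the convergence statements. The only limit theorems quoted are those for sums of real random variables which Wright also quotes.

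## 2. Results

Let $\mu_n(A)=n^{-1}\sum_{k\le n}\chi_A(T_k)$. Fix $C>0$, and let $\mathscr M$ consist of the Borel functions $f:R_\beta\to[-C,C]$ which are nonincreasing in each variable. Define

$$D_n=\sup_{L\in\mathscr L}|\mu_n(L)-\mu(L)|,\qquad I_n=\sup_{f\in\mathscr M}\Big|\int f\,d\mu_n-\int f\,d\mu\Big|. \tag{2}$$

Then $I_n=2CD_n$. Indeed, each $f\in\mathscr M$ equals $-C+\int_{-C}^C\chi_{\{f>u\}}\,du$ with $\{f>u\}\in\mathscr L$, while $C(2\chi_L-1)\in\mathscr M$ for each $L\in\mathscr L$.

These suprema are measurable. If some lower layer contains $T_k$ for precisely those $k\le n$ in a given set $N$, then the smallest and largest such layers are $\bigcup_{k\in N}\{x:x\le T_k\}$ and $\bigcap_{k\le n,\,k\notin N}\{x:x\not\ge T_k\}$. So $D_n$ and $M_n$ are maxima over these finitely many random layers, and Fubini's theorem applies.

A *strictly decreasing graph* (s.d.g.) is a Borel set in which no two distinct points are comparable. For nonempty $J\subset\{1,\dots,\beta\}$, let $\pi_J$ be the projection onto the coordinates in $J$, and let $\mu_J$ be the law of $\pi_JT_1$. Wright's condition is that the continuous part of every $\mu_J$ vanish on every s.d.g. Deleting countably many points from an s.d.g. leaves an s.d.g., so the condition may be written

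$$\mu_J(B)=0\ \text{ for every nonempty } J \text{ and every s.d.g. } B\subset R_{|J|} \text{ containing no atom of } \mu_J. \tag{3}$$

If μ satisfies (3), so does each of its marginals.

**THEOREM 1** (Wright). *Condition* (3) *is necessary and sufficient for $I_n\to0$ a.s., or equivalently for $D_n\to0$ a.s. Conditions* (1) *and* (3) *together imply $M_n\to0$ a.s. If the $X_k$ are identically distributed, centered and nondegenerate, then* (3) *is also necessary for $M_n\to0$ a.s.*

PROOF. The two sufficiency statements will be proved along with Theorem 2. For necessity we use the idea of DeHardt (1970) and Wright (1981).

Suppose that (3) fails for $J$ and $B$, and write $\pi=\pi_J$ and $p=\mu_J(B)>0$. For finite $V\subset B$, set

$$L=\{x:\pi x\le v\text{ for some }v\in V\},\qquad L'=L\setminus\pi^{-1}V.$$

Both are lower layers, the second because distinct points of $V$ are incomparable. Their difference is $\pi^{-1}V$, which is μ-null since $B$ contains no atom of $\mu_J$. Hence, for all such $V$ simultaneously,

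$$2D_n\ge\mu_n(\pi^{-1}V),\qquad 2M_n\ge S_n(\pi^{-1}V)/n.$$

Taking $V=B\cap\{\pi T_k:k\le n\}$ gives $2D_n\ge\mu_n(\pi^{-1}B)\to p$ a.s.

For the last assertion take $V=B\cap\{\pi T_k:k\le n,\ X_k>0\}$. The points $\pi T_k$ which fall in $B$ are a.s. distinct, again because $B$ contains no atom. Thus, almost surely,

$$2M_n\ge n^{-1}\sum_{k\le n}X_k^+\chi_B(\pi T_k)\to p\,EX_1^+>0.\qquad\square$$

Rates for $M_n$ are obtained under one of two stronger tail conditions:

$$EX_k=0\ \text{ for all }k\qquad\text{and}\qquad y^rF(y)\to0\ \text{ as }y\to\infty,\ \text{ where } r>1; \tag{4}$$

$$EX_k=0\ \text{ for all }k\qquad\text{and}\qquad F(y)=O(e^{-cy})\ \text{ for some }c>0. \tag{5}$$

Call a sequence *exponentially small* if it is $O(\rho^n)$ for some $0<\rho<1$. We use the following *scalar laws* for the averages $\bar X_n$ of any independent real variables $X_k$.

- Under (1), $\bar X_n\to0$ a.s. This is the classical strong law for variables with an integrable common tail bound.
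- Under (4), $P[|\bar X_n|\ge\epsilon]=o(n^{1-r})$ for each $\epsilon>0$ (Franck and Hanson (1966), Theorem 2).
- Under (5), $P[|\bar X_n|\ge\epsilon]$ is exponentially small for each $\epsilon>0$ (Hanson (1967), Theorem A).

**THEOREM 2** (Wright). *Assume* (3) *and let $\epsilon>0$. Then $P[I_n\ge\epsilon]$ is exponentially small. Moreover, $P[M_n\ge\epsilon]$ is $o(n^{1-r})$ under* (4) *and exponentially small under* (5).

PROOF. Fix a countable dense set $Q$ of reals which contains the atoms of all the one-dimensional marginals of μ. Every atom of μ then lies in $Q^\beta$.

A set $G$ is *order-convex* if $x\le z\le y$ and $x,y\in G$ imply $z\in G$. The difference of two lower layers is order-convex, and so is any intersection of order-convex sets.

**LEMMA 1.** *If μ satisfies* (3) *and $Q$ is as above, then every order-convex Borel set $G$ disjoint from $Q^\beta$ has $\mu(G)=0$.*

PROOF. We use induction on β. For $i\le\beta$ and $q\in Q$, let

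$$G_{i,q}=\{x\in R_\beta:(x_1,\dots,x_{i-1},q,x_{i+1},\dots,x_\beta)\in G\}.$$

If $\beta=1$, this set is empty. If $\beta>1$, it equals $\pi_J^{-1}G'$, where $J$ omits only $i$ and $G'\subset R_{\beta-1}$ is the section of $G$ at $x_i=q$. The section is Borel, order-convex and disjoint from $Q^{\beta-1}$. The induction hypothesis, applied to $\mu_J$ with the same $Q$, gives $\mu_J(G')=0$. In either case $\mu(G_{i,q})=0$.

It remains to consider $B=G\setminus\bigcup_{i,q}G_{i,q}$. Suppose that $x\le y$ are distinct points of $B$, and choose $i$ and $q\in Q$ with $x_i<q<y_i$. Replacing the $i$th coordinate of $x$ by $q$ gives a point between $x$ and $y$, hence a point of $G$. Thus $x\in G_{i,q}$, a contradiction. So $B$ is an s.d.g. It misses $Q^\beta$ and therefore contains no atom of μ. By (3), $\mu(B)=0$. $\square$

**LEMMA 2.** *Assume* (3) *and let $\delta>0$. There is a finite family $\mathscr H$ of Borel sets such that each $L\in\mathscr L$ satisfies $A\subset L\subset A'$ for some $A,A'\in\mathscr H$ with $\mu(A'\setminus A)<\delta$.*

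PROOF. List $Q^\beta$ as $z_1,z_2,\dots$. For any $s\in\{0,1\}^{\mathbb N}$ define the lower layers

$$A_m(s)=\bigcup_{j\le m,\ s_j=1}\{x:x\le z_j\},\qquad A_m'(s)=\bigcap_{j\le m,\ s_j=0}\{x:x\not\ge z_j\},$$

an empty intersection being $R_\beta$. The sets $G_m(s)=A_m'(s)\setminus A_m(s)$ are order-convex and decrease with $m$, and $G_m(s)$ omits $z_1,\dots,z_m$. Lemma 1 applies to their intersection, so $\mu(G_m(s))\downarrow0$ for each $s$.

The sets $U_m=\{s:\mu(G_m(s))<\delta\}$ therefore increase and cover the compact space $\{0,1\}^{\mathbb N}$. They are open, since $G_m(s)$ depends only on $s_1,\dots,s_m$. Hence some $U_m$ is the whole space. For this $m$, let $\mathscr H$ consist of the finitely many sets $A_m(s)$ and $A_m'(s)$. Given $L\in\mathscr L$, the choice $s_j=\chi_L(z_j)$ gives $A_m(s)\subset L\subset A_m'(s)$. $\square$

We can now finish both theorems. Let $W=\{W_k\}$ be one of the nonnegative sequences $\{1\}$, $\{X_k^+\}$, $\{X_k^-\}$. In the last two cases assume (1), which is implied by (4) and by (5). Since $E|X_k|\le\int_0^\infty F$, there is a finite $K>0$ with $EW_k\le K$ for all $k$. Put

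$$Z_n(A)=\frac1n\sum_{k=1}^n\big(W_k\chi_A(T_k)-\mu(A)EW_k\big),\qquad \Delta_n(W)=\sup_{L\in\mathscr L}|Z_n(L)|.$$

If $A\subset L\subset A'$ are as in Lemma 2, then $W_k\ge0$ gives $Z_n(A)-K\delta\le Z_n(L)\le Z_n(A')+K\delta$. Therefore

$$\Delta_n(W)\le\max_{A\in\mathscr H}|Z_n(A)|+K\delta. \tag{6}$$

For fixed $A$, the summands $Y_k=W_k\chi_A(T_k)-\mu(A)EW_k$ are independent and centered, and $|Y_k|\le\max(W_k,K)$. When $W_k\equiv1$ they are uniformly bounded, and so satisfy (1) and (5). In the other two cases $\sup_kP[|Y_k|\ge y]\le F(y)$ for $y>K$, so they satisfy whichever of (1), (4), (5) the $X_k$ satisfy.

The scalar strong law and (6) give $\limsup_n\Delta_n(W)\le K\delta$ a.s. Letting $\delta\to0$ along a sequence, we obtain $\Delta_n(W)\to0$ a.s. Next, for any $\eta>0$, (6) with $\delta=\eta/(2K)$ gives

$$P[\Delta_n(W)\ge\eta]\le\sum_{A\in\mathscr H}P[|Z_n(A)|\ge\eta/2].$$

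The family $\mathscr H$ is finite and does not depend on $n$. By the scalar laws the right side is exponentially small when $W_k\equiv1$. When $W_k=X_k^\pm$, it is $o(n^{1-r})$ under (4) and exponentially small under (5). Finally,

$$I_n=2CD_n=2C\Delta_n(1),\qquad M_n\le\Delta_n(X^+)+\Delta_n(X^-),$$

where the inequality holds because $EX_k^+=EX_k^-$. This proves Theorem 2 and the sufficiency statements of Theorem 1. $\square$

Several ingredients have earlier sources. Passing from finitely many brackets to a uniform law, as in (6), is the method of Blum (1955) and DeHardt (1971), and DeHardt already found his brackets by compactness. The compactness step in Lemma 2 is the proof of Dini's theorem. Adjoining the atoms to a dense set is familiar from the Glivenko–Cantelli theorem on the line. Van Handel (2013) obtains brackets for universal Glivenko–Cantelli classes by another compactness argument, but $\mathscr L$ is not such a class when $\beta\ge2$. Holzman, Moran and Shlimovich (2026) approximate sets through their traces on product grids, for laws absolutely continuous with respect to the product of their marginals.

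The closest relative of Lemma 1 is Lemma 5 of Wright (1981). That lemma covers a decreasing graph by countably many cylinders over s.d.g.'s, using induction and the Brunk–Ewing–Utz theorem. The change made here is to work with order-convex sets that miss $Q^\beta$. This class is closed under taking sections at points of $Q$, which makes the induction immediate. Its members are also null under (3), whereas decreasing graphs need not be, and so atoms and flats require no separate treatment.

Wright's corrected form of DeHardt's theorem follows as well. The Borel functions bounded by $C$ and monotone in each variable, in either direction, form the union of the $2^\beta$ classes obtained from $\mathscr M$ by reflecting coordinates. Apply Theorems 1 and 2 to each reflection of μ. Almost sure uniform convergence over the union then holds exactly when (3) holds for all the reflected orders, and in that case the deviation probabilities are exponentially small.
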